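\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}[Theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[Theorem]{Definition}
\newtheorem{Remark}[Theorem]{Remark}
\newtheorem{Example}[Theorem]{Example}

\title{Approximate Consensus on Large Graphs:\\ A Short Proof by Pointwise Convergence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Lee (2018) showed that if the continuum voting model, with a bounded signed kernel and bounded initial opinions, reaches consensus, then on large graphs obtained by averaging the kernel most pairs of voters nearly agree during a late time interval of any prescribed finite length. We give a short proof by passing to the pointwise limit in each term of the exponential series. No energy estimate, Gronwall inequality or earlier approximation theorem for the dynamics is needed. The proof also yields an exceptional set of pairs that is independent of the time, the tolerance and the size of the graph.
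\end{abstract}

\section{Introduction}\label{intro}

If a continuum of voters comes to agree, must a large finite population that resembles it come close to agreeing? For the linear \emph{voting model}, in which voters may attract or repel one another, this is answered by the main theorem of Lee \cite[Theorem 5.2]{Lee}. When the finite populations are obtained by averaging the continuum data over a grid, all but a small proportion of pairs nearly agree during a late time interval of any prescribed finite length.

We give a short proof of this theorem (Theorem~\ref{main}). Each voter's opinion is a power series in time, and each coefficient is obtained from the previous one by a single integration. The bounded convergence theorem therefore carries almost everywhere convergence of the data to every coefficient, and Egorov's theorem supplies the exceptional set.

Lee's proof applies Chebyshev's inequality to the $L_2$ approximation theorem of Medvedev \cite[Theorem 5.2]{Med}. Most of the work lies in that theorem, which rests on an energy estimate for the error and Gronwall's inequality. The energy method has since been refined by Prisant, Garin and Frasca \cite[Theorem 2]{PGF} for signed kernels, and by Zhang, Scott and Du \cite{ZSD} for nonnegative kernels. Our argument removes this step. It also settles a point about quantifiers. Lee's statement chooses the exceptional set before the number $n$ of voters, whereas the set constructed in the proof depends on $n$. We obtain one set for all large $n$, so the theorem holds under either reading.

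The closest earlier argument known to us is that of Petit, Lambiotte and Carletti \cite[Theorem 5.5]{PLC}. They compare exponential series term by term for the random walk on a connected graphon with degrees bounded away from zero, estimating the terms in $L_2$ by binomial expansions and Hilbert--Schmidt bounds. Termwise comparison is also the familiar route to the Trotter--Kato theorem for uniformly bounded generators. Pointwise approximation of particle systems, under continuity assumptions, is treated by Paul and Tr\'elat \cite[Section 2]{PT}. Our contribution is the observation that the comparison can be made at almost every point for merely measurable data, where it needs only the trivial bound on each term and gives Lee's conclusion directly.

Sections~\ref{finite}, \ref{limits} and \ref{continuum} define the finite model, the approximating graphs and the continuum model. Section~\ref{reach} proves the theorem and gives an example that marks its limits. Section~\ref{random} adapts the proof to random graphs sampled from an almost everywhere continuous graphon. Neither the example nor the last section is needed for the main proof.

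\subsection{Limitations and scope}

Our proof uses the linearity of the model and does not say how large the graph must be. The energy method covers nonlinear interactions and gives explicit error bounds, and we recover neither. The exceptional set and the finite time interval, on the other hand, cannot in general be dispensed with (Example~\ref{sharp}).

The main proof relies on four textbook results: Fubini's theorem, the bounded convergence theorem, Egorov's theorem and the Lebesgue differentiation theorem. The last serves only to show that the graphs and initial opinions converge, a step which the earlier proof also requires.

\section{Finite voting model}\label{finite}

A \emph{weighted graph} on $[n]=\{1,\ldots,n\}$ is given by weights $\beta_{ij}=\beta_{ji}\in[-1,1]$. Voter $i$ holds the opinion $u_i^{(n)}(t)\in\mathbb{R}$ at time $t\ge0$. Given an initial vector $\boldsymbol{g}^{(n)}\in\mathbb{R}^n$, the opinions solve the initial value problem (IVP)
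\begin{align}\label{IVP}
\frac{du_i^{(n)}}{dt}=\frac1n\sum_{j=1}^n\beta_{ij}\big(u_j^{(n)}-u_i^{(n)}\big),\qquad u_i^{(n)}(0)=g_i^{(n)}\qquad (i\in[n]).
\end{align}

To compare populations of different sizes, we assign to voter $i$ the interval $I_i^n=(\frac{i-1}{n},\frac in]$, with $0$ added to $I_1^n$. For $x\in I_i^n$ and $y\in I_j^n$ we write
\begin{align}\label{step}
W_n(x,y)=\beta_{ij},\qquad g_n(x)=g_i^{(n)},\qquad u_n(x,t)=u_i^{(n)}(t).
\end{align}

\section{Graph limits}\label{limits}

As in \cite{Lee}, measurable means Borel measurable, and $\lambda$ denotes Lebesgue measure. The following objects describe limits of dense graphs in the theory of Lov\'asz and Szegedy \cite{LS}.

\begin{definition}
By a \emph{kernel} we mean a measurable $W:[0,1]^2\to[-1,1]$ with $W(x,y)=W(y,x)$. A nonnegative kernel is a \emph{graphon}.
\end{definition}

Fix a kernel $W$ and a function $g\in L_\infty([0,1])$, represented so that $|g|\le M$ everywhere. The \emph{$n$-th approximate IVP} is (\ref{IVP}) with the averaged data\footnote{The factor $n$ in $g_i^{(n)}$ is absent from \cite[(13)]{Lee}, but it appears in \cite[(4.6)]{Med} and Lee's proof uses $\int g_n=\int g$. Without it, (\ref{series}) below gives $|u_n|\le Me^{2t}/n$ and the theorem is immediate.}
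\begin{align}\label{average}
\beta_{ij}=n^2\int_{I_i^n\times I_j^n}W(x,y)\,dx\,dy,\qquad g_i^{(n)}=n\int_{I_i^n}g(x)\,dx.
\end{align}
Thus $|W_n|\le1$ and $|g_n|\le M$. The next fact is standard and is also used in \cite[Section 5]{Med}.

\begin{Lemma}\label{data}
For the data (\ref{average}), $W_n\to W$ and $g_n\to g$ almost everywhere.
\end{Lemma}

\begin{proof}
The Lebesgue differentiation theorem \cite[Section 3.4]{Fol} states that if $F$ is integrable on $\mathbb{R}^d$ then, for almost every $z$,
\[
\rho^{-d}\int_{|w-z|<\rho}|F(w)-F(z)|\,dw\to0\qquad\text{as }\rho\to0.
\]
Apply this to $g$ and $W$, extended by zero. The grid cell containing $z$ has measure $n^{-d}$ and lies in the ball of radius $2/n$ about $z$, so the average of $F$ over this cell tends to $F(z)$.
\end{proof}

\section{Voting on graph limits}\label{continuum}

For a bounded measurable function $f$ on $[0,1]$, put
\begin{align}\label{operator}
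Lf(x)=\int_0^1W(x,y)\big(f(y)-f(x)\big)\,dy,
\end{align}
and define $L_n$ in the same way from $W_n$. Each of these operators at most doubles the supremum of $|f|$, so
\begin{align}\label{trivial}
|L^kg|\le2^kM\qquad\text{and}\qquad|L_n^kg_n|\le2^kM\qquad(k\ge0).
\end{align}

The \emph{continuum voting model} is the IVP
\begin{align}\label{PDE}
\boldsymbol{u}'(t)=L\boldsymbol{u}(t),\qquad\boldsymbol{u}(0)=g,
\end{align}
for a continuously differentiable function $\boldsymbol{u}(t)=u(\cdot,t)$ with values in $L_\infty([0,1])$. Since $L$ is bounded on this space, $e^{tL}g$ is a solution. It is the only one, because $e^{-tL}\boldsymbol{u}(t)$ has derivative zero for any solution. On step functions $L_n$ acts as the right-hand side of (\ref{IVP}). Hence
\begin{align}\label{series}
u(x,t)=\sum_{k\ge0}\frac{t^k}{k!}\,L^kg(x),\qquad u_n(x,t)=\sum_{k\ge0}\frac{t^k}{k!}\,L_n^kg_n(x).
\end{align}
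We use the first series as our representative of $\boldsymbol{u}(t)$. By (\ref{trivial}), it converges and is continuous in $t$ for every $x$.

\begin{definition}\cite[Definition 4.2]{Lee}
The solution $\boldsymbol{u}$ \emph{reaches consensus} if
\[
\omega(t):=\operatorname*{ess\,sup}_{(x,y)\in[0,1]^2}|u(x,t)-u(y,t)|\to0\qquad\text{as }t\to\infty.
\]
\end{definition}

\section{Reaching consensus}\label{reach}

We can now prove Lee's theorem. The statement in \cite[Theorem 5.2]{Lee} allows a different exceptional set $S_t$ at each time, and follows from the one below on taking $S_t=S$. Recall Egorov's theorem \cite[Theorem 2.33]{Fol}: on a finite measure space, a sequence of measurable functions that tends to zero almost everywhere does so uniformly outside a set of arbitrarily small measure.

\begin{Theorem}\label{main}
Let $W$ be a kernel, let $g\in L_\infty([0,1])$, and suppose that the solution of (\ref{PDE}) reaches consensus. Let $u_n$ solve the $n$-th approximate IVP. Then for each $\varepsilon>0$ there is a time $T=T(\varepsilon)$, and for each $c>0$ there is a set $S=S(c)\subseteq[0,1]^2$ with $\lambda(S)<c^2$, such that the following holds. For every $D>0$ there is $N=N(\varepsilon,c,D)$ with
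\[
|u_n(x,t)-u_n(y,t)|\le\varepsilon
\]
for all $n\ge N$, all $t\in[T,T+D]$ and all $(x,y)\in[0,1]^2\setminus S$.
\end{Theorem}

\begin{proof}
We first show by induction that, for every $k\ge0$,
\begin{align}\label{coeff}
L_n^kg_n\to L^kg\qquad\text{almost everywhere as }n\to\infty.
\end{align}
The case $k=0$ is in Lemma~\ref{data}. Suppose that $f_n=L_n^kg_n$ tends to $f=L^kg$ almost everywhere. By Lemma~\ref{data} and Fubini's theorem, for almost every $x$ we have
\[
W_n(x,y)\big(f_n(y)-f_n(x)\big)\to W(x,y)\big(f(y)-f(x)\big)\quad\text{for almost every }y.
\]
Integrating in $y$ gives $L_nf_n(x)\to Lf(x)$, by (\ref{trivial}) and bounded convergence. This proves (\ref{coeff}).

Next put
\[
r_n(x)=\sup_{k\ge0}\,3^{-k}\big|L_n^kg_n(x)-L^kg(x)\big|.
\]
The $k$-th term is at most $2M(2/3)^k$ for every $n$, so (\ref{coeff}) gives $r_n\to0$ almost everywhere. Subtracting the two series in (\ref{series}) gives
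\begin{align}\label{error}
|u_n(x,t)-u(x,t)|\le e^{3t}\,r_n(x)\qquad\text{for all }x\in[0,1],\ t\ge0.
\end{align}

By Egorov's theorem, $r_n(x)+r_n(y)\to0$ uniformly outside a set $S\subseteq[0,1]^2$ with $\lambda(S)<c^2$. Add to $S$ the null set of pairs for which $|u(x,t)-u(y,t)|>\omega(t)$ at some rational $t\ge0$. Choose $T$ so that $\omega\le\varepsilon/2$ on $[T,\infty)$. If $(x,y)\notin S$, then $|u(x,t)-u(y,t)|\le\varepsilon/2$ for rational $t\ge T$, and so for all $t\ge T$ by continuity. For $t\in[T,T+D]$, (\ref{error}) now gives
\[
|u_n(x,t)-u_n(y,t)|\le\frac\varepsilon2+e^{3(T+D)}\big(r_n(x)+r_n(y)\big).
\]
For all large $n$ the right-hand side is at most $\varepsilon$ everywhere outside $S$.
\end{proof}

\begin{Remark}
The averages (\ref{average}) were used only through Lemma~\ref{data} and the bounds $|W_n|\le1$ and $|g_n|\le M$. The theorem therefore holds for any graphs and initial opinions that obey these bounds and converge to $W$ and $g$ almost everywhere.
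\end{Remark}

The following example shows that, for signed kernels, $S$ cannot always be taken to be null, and $[T,T+D]$ cannot always be replaced by $[T,\infty)$.

\begin{Example}\label{sharp}
Let $W$ equal $1$ on $[0,\frac12]^2$, $-1$ on $(\frac12,1]^2$ and $0$ elsewhere. Let $g(x)=4x-1$ on $[0,\frac12]$ and $g(x)=0$ elsewhere. Then $Lg=-g/2$, so $\boldsymbol{u}(t)=e^{-t/2}g$ reaches consensus.

Take $n=2m+1\ge3$. The middle voter is joined to the first $m$ voters with weight $\frac12$ and to the last $m$ with weight $-\frac12$. Let $b$ be its opinion, and let $a$ and $z$ be the mean opinions of the first and last groups. Then
\[
a'=\frac{b-a}{2n},\qquad b'=\frac{m(a-z)}{2n},\qquad z'=\frac{z-b}{2n},
\]
with $a(0)=-1/n$, $b(0)=m/n$ and $z(0)=0$. The total opinion $ma+b+mz$ stays zero, which gives $b''=b/(4n)$. With $s=t/(2\sqrt n)$ we find
\[
b=\frac mn\Big(\cosh s-\frac{\sinh s}{\sqrt n}\Big),\qquad a-z=\frac{\sinh s}{\sqrt n}-\frac{\cosh s}{n}.
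\]

For fixed $t$ we have $b\to\frac12$ as $m\to\infty$, while some voter has a nonpositive opinion. So no null set $S$ will do when $\varepsilon<\frac12$.

For fixed $n$ we have $a-z\to\infty$ as $t\to\infty$. The last $m$ voters all hold the opinion $z$, and $(u_i^{(n)}-a)'=-\frac12(u_i^{(n)}-a)$ for $i\le m$. Hence the disagreement tends to infinity on a set of pairs of measure $2m^2/n^2\ge\frac29$.\hfill$\diamond$
\end{Example}

\section{Extension: voting on random graphs}\label{random}

For a graphon $W$, let $\mathbb{G}_n(W)$ be the random simple graph on $[n]$ in which each pair $\{i,j\}$ is an edge independently with probability $W(\frac in,\frac jn)$. We take these graphs on a common probability space, with any dependence between different values of $n$. In this section $\beta_{ij}$ is the indicator of the edge $\{i,j\}$. The initial opinions are still the averages in (\ref{average}), and $W_n$, $u_n$ and $L_n$ are defined as in (\ref{step}) and (\ref{operator}).

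Convergence of the solutions in $L_2$ is studied in \cite{MedR} and \cite[Section IV]{PGF}. Lee \cite[Theorem 7.5]{Lee} deduces approximate consensus from an approximation theorem that assumes almost everywhere continuity of $W$ and the positivity of a certain integral. We need only the first assumption.

\begin{Theorem}
Let $W$ be a graphon that is continuous at almost every point, let $g\in L_\infty([0,1])$, and suppose that the solution of (\ref{PDE}) reaches consensus. Then, with probability one, the conclusion of Theorem~\ref{main} holds for the voting model on $\mathbb{G}_n(W)$. The time $T$ is deterministic, while $S$ and $N$ may depend on the outcome.
\end{Theorem}

\begin{proof}
It suffices to prove (\ref{coeff}) almost surely, since the rest of the proof is unchanged. Fix a measurable $f$ with $|f|\le B$, where $B>0$. We have $\mathbb{E}W_n\to W$ at every continuity point off the diagonal. By Fubini's theorem and bounded convergence, $\mathbb{E}L_nf(x)\to Lf(x)$ for almost every $x$.

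Hoeffding's inequality \cite[Theorem 2]{Hoe} states that a sum of $n$ independent variables, each confined to an interval of length $\ell$, differs from its mean by at least $\delta>0$ with probability at most $2\exp(-2\delta^2/(n\ell^2))$. For $x\in I_i^n$ it applies to
\[
L_nf(x)=\sum_{j=1}^n\beta_{ij}\int_{I_j^n}\big(f(y)-f(x)\big)\,dy
\]
with $\ell=2B/n$, and gives the summable bound $2\exp(-n\delta^2/(2B^2))$. By the Borel--Cantelli lemma and Fubini's theorem, almost surely $L_nf\to Lf$ almost everywhere.

Fix an outcome for which this holds for each of the functions $f=L^kg$, $k\ge0$. Writing $h_n=L_n^kg_n-L^kg$, we have
\[
\big|L_n^{k+1}g_n-L^{k+1}g\big|\le|h_n|+\int_0^1|h_n(y)|\,dy+\big|(L_n-L)L^kg\big|.
\]
Since $g_n\to g$ almost everywhere, (\ref{coeff}) follows by induction and bounded convergence.
\end{proof}

\end{document}
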